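# Information-theoretic tail bounds for transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transfer learning, a hypothesis is trained wholly or partly on a source distribution $\mu$ and evaluated on a target distribution $\mu'$. Wu, Manton, Aickelin and Zhu bounded the *expected* generalization error of empirical risk minimization (ERM) using the individual-sample mutual information $I(W;Z_i)$ and the divergence $D(\mu\|\mu')$. For general algorithms, these quantities are known to give no control of the tails of the error. We show that for ERM they control every quantile. Specifically, the same formula holds with probability $1-\delta$, up to a vanishing remainder, once $I(W;Z_i)$ is replaced by $I(W;Z_i)/\delta$. The divergence term is unchanged, and the earlier theorem is the case $\delta=1$ of our result. For subgaussian losses we determine the worst-case quantile up to universal constants for all sample sizes and weights. With source data only, we find its exact large-sample limit. Explicit examples show that each term is necessary.

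## I. Introduction

When training and test data have different distributions, the training loss can mislead because the hypothesis overfits and because the domain has changed. A hypothesis is usually trained only once, so one wants to control both effects with high probability.

Russo and Zou [3] and Xu and Raginsky [4] bounded the expected generalization error by mutual information. Bu *et al.* [5] showed that information about individual samples suffices. Wu *et al.* [1, Theorem 1] extended this to weighted ERM in transfer learning, where a source sample contributes $I(W;Z_i)+D(\mu\|\mu')$. Later refinements use fast-rate conditions [2], Jensen–Shannon divergences [6], rate-distortion functions [7], and interpolations between divergences and integral probability metrics [8]. These individual-sample bounds all concern the mean of the error. The tail bounds in [4, Theorem 3] and [7, Theorem 8] instead measure dependence on the whole sample, which is often infinite for ERM. The latter also needs a finite Rényi divergence of order two between the domains.

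There is an obstacle to doing better. Harutyunyan *et al.* [9] proved that individual-sample information cannot bound the tails, or even the second moment, of the error of a general algorithm. They obtained bounds from pairs of samples, and suggested that individual samples might suffice for specific algorithms. Frey *et al.* [10] proved a related negative result for blocks of samples.

The closest positive result we know is due to Shalev-Shwartz *et al.* [11]. For bounded losses and a single domain, an asymptotic ERM with small expected error also has small expected absolute error. Combined with [5] and Markov's inequality, this gives a tail bound of order $(\sqrt I+n^{-1/2})/\delta$ for ERM when $I(W;Z_i)\le I$.

The theorem of Wu *et al.* is stated for ERM, but its proof does not use minimization. Using it gives the following contributions.

1. We extend [1, Theorem 1] from the mean to every tail mean, with the same leading constants (Theorem 1). Only the information is divided by $\delta$. We also bound the second moment, which confirms the suggestion of [9] for ERM.
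2. For subgaussian losses we give a finite-sample bound with optimal dependence on $\delta$ (Theorem 2). With source data only, its order is
$$\sqrt{I/\delta}+\sqrt{\log(e/\delta)/n}+\sqrt{D(\mu\|\mu')}\,\big(1+1/\sqrt{n\delta}\big).$$
The loss may be unbounded, and no tail condition is imposed under the source distribution.
3. We prove matching lower bounds for all sample sizes and weights. With source data only, the worst-case quantile converges to exactly $\sqrt{2r^2(I/\delta+D(\mu\|\mu'))}$ for $r^2$-subgaussian losses (Theorem 3).

## II. Problem formulation and main results

Let $\mathcal Z$ and $\mathcal W$ be standard Borel spaces and let $\ell:\mathcal W\times\mathcal Z\to\mathbb R$ be a measurable loss. Fix $\beta\in[0,1)$ with $\beta n$ an integer. The samples $Z_1,\dots,Z_n$ are independent. The first $\beta n$ have the target law $\mu'$, and the other $m=(1-\beta)n$ have the source law $\mu$. Write $\mu_i$ for the law of $Z_i$, and $Z_i'$ for a copy of $Z_i$ independent of everything else. The population risk under a law $\nu$ is $L_\nu(w)=\int\ell(w,z)\,\nu(dz)$. Logarithms are natural.

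### A. Empirical risk minimization

Fix $\alpha\in[0,1]$, with $\alpha=0$ if $\beta=0$. Give each target sample the weight $a_i=\alpha/(\beta n)$ and each source sample the weight $a_i=(1-\alpha)/m$. The empirical risk and the effective sample size are
$$\hat L_\alpha(w)=\sum_{i=1}^n a_i\,\ell(w,Z_i),\qquad N=\Big(\sum_{i=1}^n a_i^2\Big)^{-1}.$$
We study any algorithm that returns, on every sample,
$$W\in\operatorname*{argmin}_{w\in\mathcal W}\{\hat L_\alpha(w)+\Omega(w)\}.$$
Here $\Omega$ is a fixed measurable regularizer, and $\Omega=0$ is the algorithm of [1]. Ties may be broken in any way, including by a randomized rule that inspects the data. The generalization error is the random variable
$$\mathrm{gen}=L_{\mu'}(W)-\hat L_\alpha(W).$$
Put $I_i=I(W;Z_i)$, $D=D(\mu\|\mu')$ and $D_i=D(\mu_i\|\mu')\in\{0,D\}$. We assume that these are finite and that $L_{\mu'}(W)$ and $\Omega(W)$ are integrable.

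For $\delta\in(0,1]$, the *tail mean*, or conditional value at risk [12], of an integrable random variable $X$ is
$$T_\delta(X)=\sup\{\mathbb E[hX]:\ 0\le h\le1/\delta,\ \mathbb Eh=1\},$$
where $h$ ranges over random variables. It satisfies
$$T_1(X)=\mathbb EX,\qquad \mathbb P\{X>T_\delta(X)\}<\delta. \tag{1}$$
Indeed, if this event had probability at least $\delta$, its normalized indicator would be an admissible $h$ with $\mathbb E[hX]>T_\delta(X)$. Thus an upper bound on $T_\delta(X)$ also bounds $X$ with probability at least $1-\delta$.

### B. Upper bounds on the generalization error

Let $\psi$ be a real function on $(b_-,b_+)$, where $b_-<0<b_+$. As in [1], set
$$\psi_-^{*-1}(x)=\inf_{0<\lambda<-b_-}\frac{x+\psi(-\lambda)}{\lambda},\qquad \psi_+^{*-1}(x)=\inf_{0<\lambda<b_+}\frac{x+\psi(\lambda)}{\lambda}.$$
The *$r^2$-subgaussian case* is $\psi(\lambda)=r^2\lambda^2/2$ on $\mathbb R$, with $r>0$. Both functions then equal $\sqrt{2r^2x}$.

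**Condition A($\delta$).** There is a function $c$, with $c(W)$ integrable, such that for every probability measure $\pi\le P_W/\delta$, the variable $X=\ell(W,Z)-c(W)$ satisfies
$$\log\mathbb E\,e^{\lambda(X-\mathbb EX)}\le\psi(\lambda),\qquad \lambda\in(b_-,b_+),$$
under $\pi\otimes\mu'$.

**Remark 1.** The hypothesis of [1, Theorem 1] is A(1) with $c=0$. If the cumulant bound holds under $\mu'$ for each fixed $w$, then A($\delta$) holds for every $\delta$, with the same $\psi$ and $c=L_{\mu'}$. This covers all bounded losses and the subgaussian losses of [4], [7]. Condition A(1) alone also implies A($\delta$) at a logarithmic cost. In the subgaussian case, $r^2$ becomes a universal multiple of $r^2\log(e/\delta)$ (Appendix A).

Let $\tilde\ell$ be $\ell-c$ minus its mean under $P_W\otimes\mu'$, and define
$$\sigma_i^2=\max\{\mathbb E\tilde\ell(W,Z_i)^2,\ \mathbb E\tilde\ell(W,Z_i')^2\},\qquad s^2=\sum_i a_i^2\sigma_i^2 .$$
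Thus $s\le\max_i\sigma_i/\sqrt N$, which vanishes as $N\to\infty$ if these second moments stay bounded.

**Theorem 1 (Tail of the generalization error of ERM).** *Let $\delta\in(0,1]$ and assume A($\delta$). Then*
$$
\begin{aligned}
T_\delta(\mathrm{gen})\le{}&\frac{\alpha}{\beta n}\sum_{i=1}^{\beta n}\psi_-^{*-1}\Big(\frac{I(W;Z_i)}{\delta}\Big)\\
&+\frac{1-\alpha}{(1-\beta)n}\sum_{i=\beta n+1}^{n}\psi_-^{*-1}\Big(\frac{I(W;Z_i)}{\delta}+D(\mu\|\mu')\Big)+\frac{4\sqrt{1-\delta}}{\delta}\,s .
\end{aligned}
$$
*The same bound holds for $T_\delta(-\mathrm{gen})$ with $\psi_+^{*-1}$ in place of $\psi_-^{*-1}$. The first sum is absent if $\beta=0$. The last term is zero if $\delta=1$, even when $s=\infty$.*

The proofs are collected in the Appendix. By (1), the case $\delta=1$ is exactly the pair of inequalities in [1, Theorem 1]. For subgaussian losses, the remainder is controlled by the same information quantities.

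**Corollary 1 (Subgaussian losses).** *In the $r^2$-subgaussian case of A($\delta$),*
$$\sigma_i^2\le r^2(2+4I_i+4D_i). \tag{2}$$
*Hence, with probability at least $1-\delta$,*
$$\mathrm{gen}\le\sum_i a_i\sqrt{2r^2(I_i/\delta+D_i)}+\frac{4r}{\delta}\sqrt{\frac{2+4\max_iI_i+4D}{N}}. \tag{3}$$
*If $\ell(w,Z)$ is $r^2$-subgaussian under $\mu'$ for each $w$, then also*
$$\mathbb E[\mathrm{gen}^2]\le\Big(\sum_i a_i\sqrt{2r^2(I_i+D_i)}\Big)^2+4s^2. \tag{4}$$

The leading term of (3) has the right constant, but the remainder is too large for small $\delta$. The next theorem gives the optimal dependence. Define
$$\kappa=\sum_i a_i\sqrt{I(W;Z_i)},$$
$$\Gamma_\delta(\kappa,D)=\frac{\kappa}{\sqrt\delta}+\sqrt{\frac{\log(e/\delta)}{N}}+(1-\alpha)\sqrt D\Big(1+\frac1{\sqrt{m\delta}}\Big).$$

**Theorem 2 (Optimal finite-sample bound).** *There is a universal constant $C$ such that, for every $\delta\in(0,1]$, the $r^2$-subgaussian case of A($\delta$) implies*
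$$\max\{T_\delta(\mathrm{gen}),\,T_\delta(-\mathrm{gen})\}\le Cr\,\Gamma_\delta(\kappa,D).$$

**Remark 2.** Independence gives $\sum_iI_i\le I(W;Z_1,\dots,Z_n)$, so by Cauchy–Schwarz,
$$\kappa^2\le I(W;Z_1,\dots,Z_n)/N. \tag{5}$$
With no shift and equal weights, Theorem 2 therefore recovers for ERM the whole-sample tail bound that follows from [4, Theorem 3], up to a constant. It can remain finite when that bound is infinite (Section III-A).

### C. Upper bound on the excess risk of ERM

**Corollary 2 (Excess risk).** *Let $\Omega=0$, let $w^*$ minimize $L_{\mu'}$, and suppose that $\ell(w,Z)$ is $r^2$-subgaussian under $\mu'$ for each $w$. For every $n$, with probability at least $1-\delta$,*
$$L_{\mu'}(W)-L_{\mu'}(w^*)\le2Cr\,\Gamma_\delta(\kappa,D).$$

Theorem 2 of [1] states a large-sample bound whose information term does not depend on $\delta$, while its counterpart in [2] is stated in expectation. The example of Section III-B shows that the factor $\delta^{-1/2}$ is necessary in any tail bound of this form that is uniform over learning problems.

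### D. Lower bounds

Let $q_\delta=\inf\{t:\mathbb P(\mathrm{gen}>t)\le\delta\}$ be the $(1-\delta)$-quantile of the error. The suprema below range over all ERM problems in which $\ell(w,Z)$ is $r^2$-subgaussian under $\mu'$ for each $w$.

**Theorem 3 (Worst-case quantiles).**

*(a) There is a universal constant $C$ such that, for all $n,\alpha,\beta$, all $\kappa_0,D_0\ge0$ and all $\delta\in(0,1/8]$,*
$$C^{-1}r\,\Gamma_\delta(\kappa_0,D_0)\le\sup_{\kappa\le\kappa_0,\ D\le D_0}q_\delta\le Cr\,\Gamma_\delta(\kappa_0,D_0).$$

*(b) Let $\alpha=\beta=0$. For all $I_0,D_0\ge0$ and $\delta\in(0,1)$,*
$$\lim_{n\to\infty}\ \sup_{\max_iI_i\le I_0,\ D\le D_0}q_\delta=\sqrt{2r^2\Big(\frac{I_0}{\delta}+D_0\Big)}.$$

*Both statements remain true if $\mathcal W$ is required to be finite, $\ell\ge0$ and $\Omega=0$.*

We do not claim that the exact constant in Theorem 1 is optimal when $\beta>0$ or for general $\psi$.

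## III. Examples

The first example illustrates the upper bound. The next two yield Theorem 3, and the last shows why minimization is needed.

### A. A Gaussian mean

Let $\mu$ and $\mu'$ be Gaussian with variance $1$, and let $\beta=0$ and $n\ge2$. Take $\mathcal W=[-1,1]$ and $\ell(w,z)=(w-z)^2-z^2$. This loss is $4$-subgaussian for each $w$, and it has the same minimizer and excess risk as the squared loss.

The output is the clipped sample mean, so $I(W;Z_1,\dots,Z_n)=\infty$ and the tail bounds of [4], [7] are vacuous. By data processing, however, $I_i\le\frac12\log\frac n{n-1}$. Theorem 2 bounds the error, with probability $1-\delta$, by a constant times $\sqrt D+\sqrt{(1+D)/(n\delta)}$.

### B. Selection among Gaussian features

We add a threshold and a domain shift to the Gaussian selection problem of [3]. On $\mathbb R^{M+1}$, with coordinates $z^{(0)},\dots,z^{(M)}$, let $\mu'$ be standard Gaussian. Let $\mu$ be its translate by $\sqrt{2D_0}$ in coordinate $0$, so that $D=D_0$. For $\vartheta\in[0,\pi/2]$ and $\mathcal W=\{0,\dots,M\}$, set
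$$\ell(0,z)=-z^{(0)}\cos\vartheta,\qquad \ell(j,z)=\ell(0,z)+\Big(\frac u{\sqrt N}-z^{(j)}\Big)\sin\vartheta\quad(j\ge1).$$
Each loss is $1$-subgaussian. The variables $Y_j=\sqrt N\sum_ia_i(Z_i^{(j)}-\mathbb EZ_i^{(j)})$ are independent standard Gaussians.

If $M\ge1$ and $\vartheta>0$, ERM selects the index of the largest of $Y_1,\dots,Y_M$ when that value exceeds $u$, and selects $0$ otherwise. Choose $u$ so that $\mathbb P(W\ne0)=p$. Then
$$\mathrm{gen}=\Big((1-\alpha)\sqrt{2D_0}+\frac{Y_0}{\sqrt N}\Big)\cos\vartheta+\frac{Y_W\mathbf 1\{W\ne0\}}{\sqrt N}\sin\vartheta, \tag{6}$$
$$H(W)\le p\log(eM/p). \tag{7}$$
Formula (6) also holds when $M=0$. If $\vartheta=\pi/2$ and $u>0$, the excess risk equals $u/\sqrt N$ with probability $p$.

### C. A rare source value

Let $0<p\le1/2$, $v\ge1$ and $\varepsilon=2pe^{-v^2}$, so that $\varepsilon\le\min\{p,e^{-v^2}\}$. Define
$$\mu'(\pm v)=\varepsilon/2,\quad\mu'(0)=1-\varepsilon,\qquad\mu(v)=p,\quad\mu(0)=1-p.$$
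Then $D\le p\log(2p/\varepsilon)=pv^2$. Take a single hypothesis, with loss $v-z\ge0$.

Under $\mu'$, the variable $Z$ is symmetric and $\mathbb EZ^{2k}\le e^{-v^2}v^{2k}\le k!\le(2k-1)!!$ for $k\ge1$. The loss is therefore $1$-subgaussian. Here $\kappa=0$ and $\mathrm{gen}=\sum_ia_iZ_i$. The target part of this sum is nonnegative with probability at least $1/2$, independently of the source part. Hence
$$\mathbb P\{\mathrm{gen}\ge(1-\alpha)v/m\}\ge\tfrac12(1-e^{-mp}). \tag{8}$$

### D. An algorithm that does not minimize

The following is a simple instance of the phenomenon found in [9]. Let $\mu=\mu'$ be uniform on $2n$ points, let $\mathcal W$ consist of the $n$-element subsets, and let $\ell(w,z)=\mathbf 1\{z\in w\}$. According to a fair coin, output a uniform subset containing all the sample points, or a uniform subset containing none.

Given $Z_i=z$, the output contains $z$ with probability $1/2$, and its law is invariant under permutations fixing $z$. It is therefore uniform, and $I_i=0$. Yet $\mathrm{gen}=\pm1/2$ with equal probabilities, for every $n$. Theorems 1 and 2 thus fail for general algorithms.

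## Appendix

### A. Preliminaries

Replacing $\ell$ by $\tilde\ell$ and $\Omega$ by $\Omega+c$ changes neither the algorithm nor $\mathrm{gen}$. In the proofs of Theorems 1 and 2 we therefore take $\ell=\tilde\ell$. The symbol $\lesssim$ hides a universal constant.

We use the following standard tools.

* **Donsker–Varadhan inequality** [13]: $\mathbb E_Pf\le D(P\|Q)+\log\mathbb E_Qe^f$. In particular, if the centered cumulant generating function of $f$ under $Q$ is at most $\psi$, then
$$-\psi_+^{*-1}(D(P\|Q))\le\mathbb E_Qf-\mathbb E_Pf\le\psi_-^{*-1}(D(P\|Q)). \tag{9}$$
* **Efron–Stein inequality** [13]: if $F$ is a function of the sample and $F^{(i)}$ is its value with $Z_i$ replaced by $Z_i'$, then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$. By symmetry, the $i$th term on the right equals both $\mathbb E(F-F^{(i)})_+^2$ and $\mathbb E(F^{(i)}-F)_+^2$. The inequality extends to integrable $F$ by truncation.
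* **Subgaussian norm** [15, Sections 2.5–2.6]: $\|X\|_G=\inf\{t>0:\mathbb Ee^{X^2/t^2}\le2\}$ is a norm, and $X-\mathbb EX$ is subgaussian with parameter $\lesssim\|X\|_G^2$. By Jensen's inequality, conditional expectation does not increase this norm.

We have $D(P_{WZ_i}\|P_W\otimes\mu')=I_i+D_i$ and $D(P_{WZ_i'}\|P_W\otimes\mu')=D_i$. Applying Donsker–Varadhan to a small multiple of $|\ell|$ shows that $\ell(W,Z_i)$ and $\ell(W,Z_i')$ are integrable.

If $X$ is centered and $r^2$-subgaussian, integrating $\mathbb Ee^{gX/(\sqrt2r)}\le e^{g^2/4}$ over a standard Gaussian $g$ gives
$$\mathbb Ee^{X^2/(4r^2)}\le\sqrt2. \tag{10}$$

The functional $T_\delta$ is monotone, subadditive, positively homogeneous and at least the mean. If $X$ is a function of $W$, it suffices to consider $h=h(W)$, by conditioning. Every admissible $h$ has $\operatorname{Var}h\le(1-\delta)/\delta$. Consequently, for every $t\in\mathbb R$,
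$$T_\delta(X)\le\mathbb EX+\sqrt{\tfrac{1-\delta}{\delta}\operatorname{Var}X},\qquad T_\delta(X)\le t+\frac{\mathbb E(X-t)_+}{\delta}. \tag{11}$$
Also $\mathbb E[h\log h]\le\log(1/\delta)$. By (9), a centered $r^2$-subgaussian variable therefore has tail mean at most $\sqrt{2r^2\log(1/\delta)}$.

For an admissible $h=h(W)$, write $\pi=hP_W$ and $P_i^h=hP_{WZ_i}$. Then $\pi\le P_W/\delta$, and
$$D(P_i^h\|\pi\otimes\mu_i)=\mathbb E\big[h(W)\,D(P_{Z_i|W}\|\mu_i)\big]\le I_i/\delta. \tag{12}$$

Finally we justify the last claim of Remark 1. Suppose that $\mathbb Ee^{|\ell/t|^j}\le2$ under $P_W\otimes\mu'$. Under $\pi\otimes\mu'$ this expectation is at most $2/\delta$, so Jensen's inequality gives $\mathbb Ee^{|\ell/t|^j/k}\le2$ with $k=\log_2(2/\delta)$. In the subgaussian case, (10) allows $j=2$ and $t=2r$, so $\|\ell\|_G\le2r\sqrt k$. For general $\psi$, take $j=1$ and $t$ depending only on $\psi$. This gives a subexponential cumulant bound of scale $tk$ [15, Section 2.7].

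### B. Proof of Theorem 1 and Corollary 1

If $\delta=1$, then $h=1$, and (9) applied to each $P_{WZ_i}$ proves the theorem, as in [1]. Suppose now that $s<\infty$.

*Step 1: the error is nearly a function of $W$.* Let $F=\min_w\{\hat L_\alpha(w)+\Omega(w)\}$. Using $W$ as a candidate for the modified sample gives
$$F^{(i)}-F\le a_i\big(\ell(W,Z_i')-\ell(W,Z_i)\big).$$
By Efron–Stein, $\operatorname{Var}F\le4s^2$. Put $G=\mathbb E[\mathrm{gen}\mid W]$. Since $\mathrm{gen}=L_{\mu'}(W)+\Omega(W)-F$, we have $\mathrm{gen}-G=\mathbb E[F\mid W]-F$. With (11), this gives
$$\mathbb E(\mathrm{gen}-G)^2\le4s^2,\qquad T_\delta\big(\pm(\mathrm{gen}-G)\big)\le2s\sqrt{(1-\delta)/\delta}. \tag{13}$$

*Step 2: restoring the sample marginals.* Fix an admissible $h=h(W)$. Then
$$\mathbb E[hG]=\sum_ia_i\big(\mathbb E_{\pi\otimes\mu'}\ell-\mathbb E_{P_i^h}\ell\big).$$
Applying (9) directly would cost $(I_i+D_i)/\delta$. To avoid dividing $D_i$ by $\delta$, we first correct the $z$-marginal of $P_i^h$.

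Write $P_i^h(dw,dz)=g_i(z)\mu_i(dz)\nu_{i,z}(dw)$, where $g_i(z)=\mathbb E[h\mid Z_i=z]$. Define
$$\tilde P_i(dw,dz)=\mu_i(dz)\Big[\min\{g_i(z),1\}\,\nu_{i,z}+(1-g_i(z))_+\,\pi\Big](dw).$$
The bracket is a probability measure for each $z$. The chain rule, convexity of the divergence and (12) give
$$D(\tilde P_i\|\pi\otimes\mu')\le D_i+\int g_i(z)D(\nu_{i,z}\|\pi)\,\mu_i(dz)\le D_i+D(P_i^h\|\pi\otimes\mu_i)\le D_i+\frac{I_i}\delta.$$
By A($\delta$) and (9),
$$-\psi_+^{*-1}(I_i/\delta+D_i)\le\mathbb E_{\pi\otimes\mu'}\ell-\mathbb E_{\tilde P_i}\ell\le\psi_-^{*-1}(I_i/\delta+D_i). \tag{14}$$

*Step 3: the cost of the correction.* Let $f_i(z)$ be the mean of $\ell(\cdot,z)$ under $\pi$ if $g_i(z)\le1$, and under $\nu_{i,z}$ otherwise. Then
$$\mathbb E_{\tilde P_i}\ell-\mathbb E_{P_i^h}\ell=\int(1-g_i)f_i\,d\mu_i,\qquad\int f_i^2\,d\mu_i\le\mathbb E_{\pi\otimes\mu_i}\ell^2+\mathbb E_{P_i^h}\ell^2\le\frac{2\sigma_i^2}{\delta}.$$
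By independence of the samples, the variables $g_i(Z_i)-1$ are the projections of $h-1$ onto mutually orthogonal subspaces of $L^2$. Hence $\sum_i\operatorname{Var}g_i(Z_i)\le(1-\delta)/\delta$. Two applications of Cauchy–Schwarz yield
$$\sum_ia_i\big|\mathbb E_{\tilde P_i}\ell-\mathbb E_{P_i^h}\ell\big|\le\frac{\sqrt{2(1-\delta)}}{\delta}\,s. \tag{15}$$
Combine (14) and (15), take the supremum over $h$, and add (13). Since $\sqrt2+2\sqrt\delta\le4$, Theorem 1 follows. ∎

For Corollary 1, Donsker–Varadhan with $f=\ell^2/(4r^2)$, together with (10), gives (2). Then (3) follows from (1) and Theorem 1. If every $\ell(w,Z)$ is $r^2$-subgaussian, (9) gives
$$|G(w)|\le\sum_ia_i\sqrt{2r^2D(P_{Z_i|W=w}\|\mu')}.$$
The divergence here has mean $I_i+D_i$. Minkowski's inequality, (13) and the identity $\mathbb E[\mathrm{gen}^2]=\mathbb EG^2+\mathbb E(\mathrm{gen}-G)^2$ prove (4). ∎

### C. Two lemmas

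For bounded losses, the bounded differences inequality would give exponential concentration of $F$. Here the loss class may have no integrable envelope, so we use a different consequence of minimization.

Let $\bar\ell(z)=\mathbb E\ell(W,z)$ and $L_\alpha=\sum_ia_iL_{\mu_i}$. We discard the null sets of $w$ and $z$ on which these integrals are not finite. Define
$$x_i(w,z)=a_i\big[L_{\mu_i}(w)-\ell(w,z)+\bar\ell(z)-\mathbb E\bar\ell(Z_i)\big],$$
$$R(w)=L_\alpha(w)+\Omega(w)-\mathbb E[L_\alpha(W)+\Omega(W)].$$
For fixed $w$ and $z$,
$$\mathbb Ex_i(w,Z_i)=0,\qquad\mathbb Ex_i(W,z)=0,\qquad\mathbb ER(W)=0. \tag{16}$$
The expression $\sum_ix_i(w,Z_i)-R(w)$ differs from $-\hat L_\alpha(w)-\Omega(w)$ by a term that does not depend on $w$. So, on the observed sample, $W$ attains the maximum
$$\Phi(z_1,\dots,z_n)=\max_w\Big\{\sum_ix_i(w,z_i)-R(w)\Big\}.$$
For $K\subseteq[n]$, let $\Phi_K$ be the function of $Z_K=(Z_i)_{i\in K}$ obtained by integrating the other coordinates out of $\Phi$. Put
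$$O_K=\sum_{i\in K}x_i(W,Z_i),\qquad\gamma_K=\mathbb EO_K,\qquad O=O_{[n]},\qquad\gamma=\gamma_{[n]}.$$
Then $O=R(W)+\Phi$ and $\mathbb E\Phi_K=\Phi_\emptyset=\gamma$.

**Lemma 1.** *For all $K,J\subseteq[n]$, the following hold.*

*(a) $O_K\le R(W)+\Phi_K$. In particular, $R(W)\ge-\gamma$.*

*(b) $\Phi_K\ge\gamma_{K^c}$. In particular, $\Phi\ge0$ and $\gamma_K\ge0$.*

*(c) With $x_{\max}=\max_i|x_i(W,Z_i)|$ and $V=O_J-2R(W)-2\gamma-x_{\max}$,*
$$\mathbb P(V>2t)\le(\gamma_J/t)^2\quad(t>0),\qquad T_\delta(V)\le4\gamma_J/\sqrt\delta.$$

*Proof.* (a) For each fixed $w$, integrate $\Phi\ge\sum_ix_i(w,z_i)-R(w)$ over the coordinates outside $K$. By (16), $\Phi_K(z_K)\ge\sum_{i\in K}x_i(w,z_i)-R(w)$. This holds for all $w$ and $z_K$, so we may substitute $W$ and $Z_K$. The second claim is the case $K=\emptyset$.

(b) Fix $z_K$ and use the original output $W$ as a candidate:
$$\Phi(z_K,Z_{K^c})\ge\sum_{i\in K}x_i(W,z_i)+O_{K^c}-R(W).$$
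Taking expectations and using (16) gives $\Phi_K(z_K)\ge\gamma_{K^c}$. The case $K=[n]$ gives $\Phi\ge0$. Averaging over $z_K$ gives $\gamma_K\ge0$.

(c) We adapt the stopping argument of Hoffmann-Jørgensen [14], with (b) in place of symmetrization. Relabel the samples so that $J=[k]$. For each $K\subseteq J$, part (b) shows that $\Phi_K-\gamma_{J^c}$ is nonnegative with mean $\gamma_J$. By Markov's inequality,
$$\mathbb P(\Phi_K>\gamma+t)\le\gamma_J/t. \tag{17}$$
Let $\tau$ be the first $j\in[k]$ with $\Phi_{[j]}>\gamma+t$, and let $\tau=\infty$ if there is none. The sequence $\Phi_{[j]}-\gamma_{J^c}$ is a nonnegative martingale. Doob's maximal inequality gives $\mathbb P(\tau<\infty)\le\gamma_J/t$.

If $\tau=\infty$, then (a) gives $O_J\le R(W)+\gamma+t$, so $V\le t$. If $\tau=j$, apply (a) to the indices before $j$ and to those after $j$:
$$O_J\le\big(R(W)+\gamma+t\big)+x_{\max}+\big(R(W)+\Phi_{J\setminus[j]}\big).$$
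In this case $V>2t$ forces $\Phi_{J\setminus[j]}>\gamma+t$. That event is independent of $\{\tau=j\}$. Summing over $j$ and using (17) proves the tail bound.

For $y>0$, (11) now gives $T_\delta(V)\le y+4\gamma_J^2/(\delta y)$. Optimizing over $y$ finishes the proof. ∎

The second lemma transfers the tail condition to the source, up to an error that depends only on the sample point.

**Lemma 2.** *There are functions $\eta_i\ge0$, determined by $\mu_i$ and $\mu'$, with $\mathbb E\eta_i(Z_i)^2\le8D_i$ and the following property. If $X(w,z)$ is centered and $1$-subgaussian under $\pi\otimes\mu'$, then*
$$X=X_i^\circ+X_i^\bullet,\qquad|X_i^\bullet(w,z)|\le\eta_i(z),\qquad\|X_i^\circ\|_G\le4\ \text{ under }\pi\otimes\mu_i.$$

*Proof.* Let $\rho=d\mu_i/d\mu'$, $\xi=\mathbf 1\{\rho>e^2\}\log\rho$ and $\eta_i=2\sqrt\xi$. Then
$$D_i=\int(\rho\log\rho-\rho+1)\,d\mu'\ge\tfrac12\int\xi\,d\mu_i,$$
which gives the second-moment bound.

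Set $X_i^\circ=\operatorname{sign}(X)(|X|-\eta_i)_+$. Then $|X-X_i^\circ|\le\eta_i$ and $(X_i^\circ)^2\le(X^2-4\xi)_+$. Since $\rho e^{-\xi}\le e^2$, (10) gives
$$\mathbb E_{\pi\otimes\mu_i}e^{(X_i^\circ)^2/4}\le1+\mathbb E_{\pi\otimes\mu'}\big[\rho e^{-\xi}e^{X^2/4}\big]\le1+\sqrt2e^2<16.$$
Jensen's inequality for the fourth root gives $\|X_i^\circ\|_G\le4$. ∎

### D. Proof of Theorem 2 and Corollary 2

Rescale so that $r=1$, and write $\Gamma=\Gamma_\delta(\kappa,D)$. Let $B=\sum_ia_i\eta_i(Z_i)$. Lemma 2 gives $\mathbb EB\le(1-\alpha)\sqrt{8D}$ and $\operatorname{Var}B\le8(1-\alpha)^2D/m$. By (11),
$$\mathbb EB\le T_\delta(B)\lesssim\Gamma. \tag{18}$$
Decompose $\mathrm{gen}=\Delta+\Xi+O$, where
$$\Delta=(1-\alpha)\big(L_{\mu'}(W)-L_\mu(W)\big),\qquad\Xi=\sum_ia_i\big(\mathbb E\bar\ell(Z_i)-\bar\ell(Z_i)\big).$$

*Step 1: the terms $\Delta$ and $\Xi$.* Applying (9) to $\pi\otimes\mu$ and $\pi\otimes\mu'$ gives $T_\delta(\pm\Delta)\le(1-\alpha)\sqrt{2D}$.

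By Jensen's inequality, $\bar\ell$ is centered and $1$-subgaussian under $\mu'$. Lemma 2 splits $\Xi$ into two parts. The first is a sum of independent centered variables, subgaussian with total parameter $\lesssim1/N$. The second is at most $B+\mathbb EB$ in absolute value. Hence $T_\delta(\pm\Xi)\lesssim\Gamma$.

*Step 2: the quantities $\gamma$ and $R(W)$.* Fix an admissible $h=h(W)$, and apply Lemma 2 to $X=\ell-\mathbb E_{\pi\otimes\mu'}\ell$. Use (9) and (12) for $X_i^\circ$, and the bound $\eta_i$ for $X_i^\bullet$. This gives
$$\mathbb E[h(O+\Xi)]=\sum_ia_i\big(\mathbb E_{\pi\otimes\mu_i}X-\mathbb E_{P_i^h}X\big)\lesssim\frac\kappa{\sqrt\delta}+\mathbb EB+\mathbb E[hB].$$
By (18) and Step 1, $\mathbb E[hO]\lesssim\Gamma$. Taking $h=1$ bounds $\gamma$. Moreover $R(W)\le O$, because $\Phi\ge0$, and $R(W)$ is a function of $W$. Therefore
$$\gamma\lesssim\Gamma,\qquad T_\delta(R(W))\lesssim\Gamma. \tag{19}$$
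Since $O\ge R(W)\ge-\gamma$, the bound on $T_\delta(-\mathrm{gen})$ follows.

It remains to bound $T_\delta(O)$. Split $O=O_J+O_K$, where $J=\{i:D_i\le1\}$ and $K=J^c$.

*Step 3: the largest summand.* Apply Lemma 2 to $\ell$ with $\pi=P_W$. Define $y_i$ by the formula for $x_i/a_i$, with $\ell_i^\circ$ in place of $\ell$ throughout. Up to sign, each of its four terms is a conditional expectation of $\ell_i^\circ$. Hence $\|y_i\|_G\le16$ under $P_W\otimes\mu_i$. Also $|x_i-a_iy_i|\le2a_i(\eta_i+\mathbb E\eta_i(Z_i))$, so
$$x_{\max}\le\Big(\sum_ia_i^2\,y_i(W,Z_i)^2\Big)^{1/2}+2B+2\mathbb EB.$$
Put $U_i=y_i(W,Z_i)^2/256$. Donsker–Varadhan, with reference measure $P_W\otimes\mu_i$, gives
$$\mathbb E(U_i-t)_+\le I_i+\log(1+2e^{-t})\le I_i+2e^{-t}.$$
With $t=\log(1/\delta)$, (11) yields $T_\delta(U_i)\le\log(1/\delta)+I_i/\delta+2$. For every admissible $h$ and $Y\ge0$, we have $\mathbb E[h\sqrt Y]\le\sqrt{\mathbb E[hY]}$. Since $\sum_ia_i^2I_i\le\kappa^2$,
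$$T_\delta(x_{\max})\lesssim\sqrt{\frac{\log(e/\delta)}N+\frac{\kappa^2}\delta}+T_\delta(B)\lesssim\Gamma. \tag{20}$$

*Step 4: indices with $D_i\le1$.* Let $f$ and $g$ be densities of $P_{WZ_i}$ and $P_W\otimes\mu_i$ with respect to a common measure. The standard Hellinger bound is $\int(\sqrt f-\sqrt g)^2\le\min\{2,I_i\}$. For $i\in J$, Cauchy–Schwarz and (2) give
$$\Big(\int\ell\,(g-f)\Big)^2\le\int(\sqrt f-\sqrt g)^2\int\ell^2(\sqrt f+\sqrt g)^2\le4\min\{2,I_i\}(6+4I_i)\le56I_i.$$
Since $\gamma_{\{i\}}=a_i\int\ell\,(g-f)$, it follows that $\gamma_J\le8\kappa$. Lemma 1(c), (19) and (20) now give
$$T_\delta(O_J)\le2T_\delta(R(W))+2\gamma+T_\delta(x_{\max})+32\kappa/\sqrt\delta\lesssim\Gamma.$$

*Step 5: indices with $D_i>1$.* If $K$ is nonempty, it is the set of source indices and $D>1$. Using $W$ as a candidate gives
$$\Phi-\Phi^{(i)}\le a_i\big[\ell(W,Z_i')-\ell(W,Z_i)+\bar\ell(Z_i)-\bar\ell(Z_i')\big].$$
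The right side has $L^2$ norm at most $4a_i\sigma_i$. Apply Efron–Stein to $\Phi_K$, then Jensen's inequality and (2):
$$\operatorname{Var}\Phi_K\le\tfrac12\sum_{i\in K}\mathbb E(\Phi-\Phi^{(i)})^2\le16\sum_{i\in K}a_i^2(4I_i+6D)\lesssim\kappa^2+\frac{(1-\alpha)^2D}m.$$
By Lemma 1(a), (11) and (19),
$$T_\delta(O_K)\le T_\delta(R(W))+\gamma+\sqrt{\operatorname{Var}\Phi_K/\delta}\lesssim\Gamma.$$
Steps 1, 4 and 5 together bound $T_\delta(\mathrm{gen})$. This proves Theorem 2. ∎

For Corollary 2, return to the original loss. Since $\hat L_\alpha(W)\le\hat L_\alpha(w^*)$, the excess risk is at most
$$\mathrm{gen}-\big(L_{\mu'}(w^*)-\hat L_\alpha(w^*)\big).$$
The bracket is the generalization error of ERM over the class $\{w^*\}$, for which $\kappa=0$. Apply Theorem 2 to both terms, and then use subadditivity and (1). ∎

### E. Proof of Theorem 3

The upper bounds follow from (1), Theorem 2 and (3). For the lower bounds, take $r=1$, and note that $\mathbb P(\mathrm{gen}\ge t)>\delta$ implies $q_\delta\ge t$. Let $\mathsf Q$ be the standard Gaussian tail function. We use the facts that $\mathsf Q^{-1}(x)\gtrsim\sqrt{\log(1/x)}$ for $x\le1/3$, and that $\mathsf Q^{-1}(x)\sim\sqrt{2\log(1/x)}$ as $x\to0$.

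*Part (a).* It suffices to attain each term of $\Gamma_\delta(\kappa_0,D_0)$ up to a constant.

*Sampling and shift terms.* In Section III-B take $M=0$ and $\vartheta=0$. Then $\kappa=0$. By (6), with probability $2\delta$,
$$\mathrm{gen}\ge(1-\alpha)\sqrt{2D_0}+\frac{\mathsf Q^{-1}(2\delta)}{\sqrt N}\gtrsim(1-\alpha)\sqrt{D_0}+\sqrt{\frac{\log(e/\delta)}N}.$$

*Information term.* Put $p=2\delta$ and $x=N\kappa_0^2/(2p)$. If $x<\log(e/p)$, then $\kappa_0/\sqrt\delta\le2\sqrt{\log(e/\delta)/N}$, which is already covered.

Otherwise, in Section III-B take $\vartheta=\pi/2$, and let $M\ge1$ be the largest integer with $\log(eM/p)\le x$. Then $\log(eM/p)\ge x/2$. By (5) and (7), $\kappa^2\le H(W)/N\le\kappa_0^2/2$. Moreover,
$$\mathsf Q(u)=1-(1-p)^{1/M}\le\frac{4p}{3M}\le\frac13,$$
so $u\gtrsim\sqrt x$. With probability $p>\delta$, both the generalization error and the excess risk are at least $u/\sqrt N\gtrsim\kappa_0/\sqrt\delta$.

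*Rare-value term.* Put $p=4\delta/m\le1/2$. If $D_0<p$, then
$$(1-\alpha)\sqrt{D_0/(m\delta)}\le2(1-\alpha)/m\le2/\sqrt N,$$
which is already covered. Otherwise use Section III-C with $v=\sqrt{D_0/p}$. By (8), with probability at least $\frac12(1-e^{-4\delta})>\delta$,
$$\mathrm{gen}\ge\frac{1-\alpha}2\sqrt{\frac{D_0}{m\delta}}.$$

*Part (b).* Here $N=n$. If $I_0=0$, use (6) with $M=0$ and $\vartheta=0$.

Otherwise fix $\delta<p<p'<1$, and take $M=\lfloor e^{nI_0/p'}\rfloor$ in Section III-B. By (7), $H(W)<nI_0$ for large $n$. With ties broken by smallest index, the algorithm is symmetric in the samples. Hence $I_i\le H(W)/n<I_0$ for every $i$.

Since $M\mathsf Q(u)\to-\log(1-p)$, we have $u/\sqrt n\to\sqrt{2I_0/p'}$. Choose $(\cos\vartheta,\sin\vartheta)$ proportional to $(\sqrt{D_0},\sqrt{I_0/p'})$. By (6), for every $\epsilon>0$,
$$\liminf_{n\to\infty}\mathbb P\Big\{\mathrm{gen}\ge\sqrt{2(D_0+I_0/p')}-\epsilon\Big\}\ge p>\delta.$$
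Letting $\epsilon\downarrow0$ and $p'\downarrow\delta$ gives the lower bound.

*Nonnegative losses.* All the classes used are finite, and the loss in Section III-C is nonnegative. In Section III-B, clip each coordinate appearing in the loss to $[-t,t]$. Under $\mu'$ the clipped coordinates are independent, symmetric and no larger in absolute value than the originals. So the losses remain $1$-subgaussian and $L_{\mu'}$ is unchanged. Adding a constant makes them nonnegative.

For fixed $n$ and $M$, the pair $(W,\mathrm{gen})$ is unchanged with probability tending to one as $t\to\infty$. Thus $H(W)$ and the probabilities above converge to their unclipped values. Each required entropy or probability inequality holds with strict slack, and $\kappa=0$ exactly when $M=0$. The lower bounds therefore persist for large $t$. ∎
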